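# One-Parameter Families of Equality-Constrained Problems: An Elementary Proof of the Generic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen, Jonker, and Twilt described the generalized critical points of a generic one-parameter family of $C^3$ optimization problems with $n$ variables and $m<n$ equality constraints. We give a short proof of their three theorems, which concern genericity, the critical curve, and the change of the Morse index. The local statements are read off from one system of equations in the original variables. Density follows from an explicit parametrization of the degenerate jets and the fact that a smooth map between spaces of equal dimension preserves null sets. No transversality theorem, Sard's theorem, or stratification is used.

**Key Words.** Parametric optimization, generalized critical points, genericity, turning points, quadratic index.

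## 1. Introduction

Fix integers $0\le m<n$, and write the points of $\mathbb R^{n+1}$ as $z=(x,t)$, with $x\in\mathbb R^n$. A map $F=(f_0,\dots,f_m)^\top\in C^3(\mathbb R^{n+1},\mathbb R^{m+1})$ determines the family of problems

$$P(t):\qquad \text{minimize } f_0(x,t),\quad\text{subject to } F_0(x,t)=0,$$

where $F_0=(f_1,\dots,f_m)^\top$. For $\lambda=(\lambda_0,\dots,\lambda_m)^\top$, we abbreviate

$$\mathcal L=\lambda^\top F,\qquad H=D_x^2\mathcal L,\qquad E=D_xF_0 .$$

Gradients are rows, and $\lambda$ is held fixed when $\mathcal L$ is differentiated with respect to $x$ or $t$. If $m=0$, terms involving $F_0$ are absent. An empty determinant equals one.

**Definition 1.1.** Put $\operatorname{Coker}(z)=\{\lambda\mid\lambda^\top D_xF(z)=0\}$. We call $z$ a *generalized critical point* (g.c. point) if $F_0(z)=0$ and $\operatorname{Coker}(z)\neq\{0\}$. These points form the set $\Sigma(F)$.

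**Definition 1.2.** Suppose that $E$ has rank $m$ at a g.c. point $z$, and take $\lambda\in\operatorname{Coker}(z)$ with $\lambda_0=1$. The point is *nondegenerate* if the quadratic form $H$ is nonsingular on $\ker E$. The number of negative eigenvalues of this restricted form is the *quadratic index*, or Morse index.

The *jet* $jF(z)\in\mathbb R^N$ lists the partial derivatives of orders $0$ to $3$ of $f_0,\dots,f_m$ at $z$, each distinct derivative appearing once. The strong topology $C^3_S$ has as a base the sets

$$\{F\mid (z,jF(z))\in U\text{ for all }z\},\qquad U\subset\mathbb R^{n+1}\times\mathbb R^N\text{ open}.\tag{1}$$

Jongen, Jonker, and Twilt (Ref. 1) proved that, for an open and dense set of maps $F$, the set $\Sigma(F)$ is a curve whose degenerate points are quadratic turning points of two kinds. They also determined the change of index at these points. Their proof treats two model cases, reduces the general case to them by nonlinear changes of coordinates, and transports the invariants back. Density is obtained in three successive steps, using Sard's theorem, the rank strata of symmetric matrices, and an earlier genericity result for feasible sets. Inequality constraints are added in Ref. 2, and the transversality method is developed at length in Ref. 3.

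The purpose of this paper is a simpler proof of the theorems of Ref. 1. For the local part, we use the Fritz John equations with a normalized multiplier, an idea taken from Poore and Tiahrt (Refs. 4 and 5). For density, we perturb by polynomials so as to avoid a bad set of jets, following Whitney (Ref. 6). The main saving comes from covering the degenerate jets by explicit polynomial families with exactly $N-n-1$ parameters. After that, one only has to check that a few polynomials are not identically zero.

Besides the implicit function theorem, Fubini's theorem, and Sylvester's law of inertia, we use three standard facts.

**(F1)** Let $X_0$ be a matrix of rank $r$. Any basis of $\ker X_0$ extends to a basis of $\ker X$, for all $X$ of rank $r$ near $X_0$, given by smooth functions of the entries of $X$. This is Cramer's rule.

**(F2)** The zero set of a nonzero polynomial is a Lebesgue null set. A $C^1$ map $\mathbb R^N\to\mathbb R^N$, being locally Lipschitz, sends null sets to null sets.

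**(F3)** With the topology $C_S^3$, the space $C^3(\mathbb R^{n+1},\mathbb R^{m+1})$ is a Baire space in which the $C^\infty$ maps are dense (Ref. 7, Chapter 2, Sections 2 and 4).

## 2. Statement of the Theorems

The definitions and theorems in this section are those of Ref. 1. Consider a g.c. point at which $\operatorname{Coker}$ is one-dimensional, with generator $\lambda$.

If $\lambda_0\ne0$, then $E$ has rank $m$ and $\ker E=\ker D_xF$. Let the columns of $V$ be a basis of this space. Put

$$A=\lambda_0V^\top HV,$$

and let $\alpha$ count the negative eigenvalues of $A$.

**Type 1.** $\lambda_0\neq0$, and $A$ is nonsingular.

**Type 2.** $\lambda_0\ne0$, $\dim\ker A=1$, and $\beta\neq0$.

To define $\beta$, let $v$ span $V(\ker A)$. Since $Hv$ is orthogonal to $\ker E$, we have

$$D_xF\,v=0,\qquad Hv+E^\top\eta=0\tag{2}$$

for exactly one $\eta\in\mathbb R^m$, namely $\eta=-(EE^\top)^{-1}EHv$. Then $\beta=\beta_1\beta_2$, where

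$$\beta_1=D_x^3\mathcal L[v,v,v]+3\eta^\top D_x^2F_0[v,v],\qquad \beta_2=D_tD_x\mathcal L\,v+\eta^\top D_tF_0.\tag{3}$$

Substituting for $\eta$ gives the formulas of Ref. 1.

If $\lambda_0=0$, then $E$ has rank $m-1$. Let the columns of $W$ be a basis of $\ker E$. Put

$$B=(D_t\mathcal L)\,W^\top HW,\qquad w=W^\top D_x^\top f_0,$$

and let $\gamma$ count the positive eigenvalues of $B$.

**Type 3.** $\lambda_0=0$, $B$ is nonsingular, and $\delta:=w^\top B^{-1}w\ne0$.

A change of basis replaces $A$ and $B$ by congruent matrices and preserves $\delta$. Multiplying $\lambda$ by $a$ and $v$ by $b$ multiplies $A,B$ by $a^2$ and $\beta$ by $a^2b^4$. Thus the types, and the numbers $\alpha,\gamma,\operatorname{sign}\beta,\operatorname{sign}\delta$, are well defined. The points of Type 1 are exactly the nondegenerate ones, and their quadratic index is $\alpha$.

**Definition 2.1.** The class $\mathcal F$ consists of those $F\in C^3(\mathbb R^{n+1},\mathbb R^{m+1})$ for which every g.c. point has a one-dimensional $\operatorname{Coker}$ and is of Type 1, 2, or 3.

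**Theorem 2.1.** (Genericity). The class $\mathcal F$ is open and dense for the topology $C_S^3$.

**Theorem 2.2.** (Manifold). For $F\in\mathcal F$, the set $\Sigma(F)$ is empty or a one-dimensional $C^2$ submanifold of $\mathbb R^{n+1}$. The critical points of the function $t$ on $\Sigma(F)$ are exactly the points of Types 2 and 3, and each is a nondegenerate critical point of this function.

**Theorem 2.3.** (Quadratic Index). For $F\in\mathcal F$, the quadratic index is constant on every component of the set of points of Type 1. A point of Type 2 or 3 divides a short arc of $\Sigma(F)$ into two branches of points of Type 1, with the following behavior.

| Point | Extremum of $t$ on $\Sigma(F)$ | Indices on the two branches |
|---|---|---|
| Type 2, $\beta>0$ | local maximum | $\alpha$ and $\alpha+1$ |
| Type 2, $\beta<0$ | local minimum | $\alpha$ and $\alpha+1$ |
| Type 3, $\delta>0$ | local maximum | $\gamma-1$ and $n-m-\gamma+1$ |
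| Type 3, $\delta<0$ | local minimum | $\gamma$ and $n-m-\gamma$ |

Ref. 1 states the index change by means of a figure. The table takes the place of that figure and follows the discussion in Section 3 of that paper. The proof below also identifies which branch carries which index.

## 3. Proof of the Theorems

We begin with Theorems 2.2 and 2.3. Let $\bar z$ be a point of Type 1, 2, or 3. Normalize a generator $\bar\lambda$ of $\operatorname{Coker}(\bar z)$ by $\bar\lambda_0=1$ for Types 1 and 2, and by $D_t\mathcal L=1$ for Type 3. The latter is possible because $B$ is nonsingular. Choose $k$ with $\bar\lambda_k\ne0$, taking $k=0$ for Types 1 and 2.

The rows $D_xf_i$, $i\ne k$, are independent at $\bar z$, and hence near $\bar z$. So each nearby g.c. point $z$ has exactly one multiplier $\lambda$ satisfying

$$D_x^\top\mathcal L=0,\qquad F_0=0,\qquad\lambda_k=\bar\lambda_k,\tag{4}$$

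and $\lambda$ depends continuously on $z$. System (4) consists of $n+m+1$ equations of class $C^2$ in the $n+m+2$ unknowns $(x,t,\lambda)$. Its linearization at $(\bar z,\bar\lambda)$ is

$$H\dot x+D_x^\top F\,\dot\lambda+D_tD_x^\top\mathcal L\,\dot t=0,\qquad E\dot x+D_tF_0\,\dot t=0,\qquad\dot\lambda_k=0.\tag{5}$$

By the same independence, a solution of (5) is determined by $(\dot x,\dot t)$.

The solution space of (5) has dimension at least one. In each case below, we first check that it is a line. The implicit function theorem then describes the solutions of (4) near $(\bar z,\bar\lambda)$ as a $C^2$ curve $(x(s),t(s),\lambda(s))$. Its velocity at $s=0$ can be any chosen generator of that line, and $(\dot x,\dot t)\ne0$ there. Since $\lambda$ depends continuously on $z$, the embedded arc $(x(s),t(s))$ is a neighborhood of $\bar z$ in $\Sigma(F)$. This gives the manifold assertion.

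By (F1), $\ker D_xF$ has a $C^2$ basis $V(s)$ along the curve, with $V(0)$ prescribed at will. The matrix $Q=V^\top HV$ is $C^1$ in $s$, and

$$A(s)=\lambda_0(s)Q(s)\qquad\text{whenever }\lambda_0(s)\ne0.\tag{6}$$

Below, $|s|$ is small, and dots on functions of $s$ denote derivatives at $s=0$.

**Case 1.** *The point is of Type 1.* Consider a solution of (5) with $\dot t=0$. The second equation, and then the first multiplied by $V^\top$, give

$$\dot x=Vu,\qquad Au=0\tag{7}$$

for some $u$. Hence $\dot x=0$. The solutions of (5) therefore form a line, on which $\dot t$ is a coordinate. In particular, $\bar z$ is not critical for $t$. The matrix $A(s)$ stays nonsingular, so the index is locally constant.

**Case 2.** *The point is of Type 2.* Keeping $v$ and $\eta$ fixed, form the following combination of the equations (4):

$$g(x,t,\lambda)=\lambda^\top D_xF(x,t)\,v+\eta^\top F_0(x,t).$$

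By (2) and (3), at $(\bar z,\bar\lambda)$ we have $D_xg=0$, $D_\lambda g=0$, and $D_tg=\beta_2\neq0$. Thus (5) forces $\dot t=0$. Then (7) applies and gives $\dot x\in\mathbb Rv$. By (2), the solutions form the line generated by

$$\dot x=v,\qquad\dot t=0,\qquad\dot\lambda=(0,\eta).$$

Differentiating the identity $g=0$ twice along the curve, we obtain

$$0=\beta_2\ddot t+D_x^3\mathcal L[v,v,v]+2\dot\lambda^\top D_x^2F[v,v]+\eta^\top D_x^2F_0[v,v]=\beta_2\ddot t+\beta_1 .$$

So $\ddot t$ is nonzero and has the sign of $-\beta$.

To find the index, choose $V(s)$ so that its first column $v(s)$ starts at $v$. Then $Q(0)=\operatorname{diag}(0,C)$, where $C$ is nonsingular with $\alpha$ negative eigenvalues. Differentiating $Ev(s)=0$ along the curve gives $E\dot v=-D_x^2F_0[v,v]$. By (2), it follows that $\dot v^\top Hv=\eta^\top D_x^2F_0[v,v]$. Also,

$$v^\top\dot Hv=D_x^3\mathcal L[v,v,v]+\eta^\top D_x^2F_0[v,v].$$

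Consequently,

$$\dot Q_{11}=v^\top\dot Hv+2\dot v^\top Hv=\beta_1 .$$

The other entries in the first row and column of $Q(s)$ are $O(s)$. Eliminating them with the nonsingular lower block changes $Q_{11}$ by $O(s^2)$. Hence $A(s)=Q(s)$ is congruent to

$$\operatorname{diag}\bigl(\beta_1s+o(s),\;C+O(s)\bigr).$$

For $s\ne0$, this matrix is nonsingular. Its index is $\alpha$ if $\beta_1s>0$, and $\alpha+1$ if $\beta_1s<0$.

**Case 3.** *The point is of Type 3.* This time take $g=\bar\lambda^\top F$, which is a combination of the constraints because $\bar\lambda_0=0$. At $\bar z$ we have $D_xg=0$ and $D_tg=1$, so (5) again forces $\dot t=0$. The second equation of (5), and then the first multiplied by $W^\top$, give

$$\dot x=Wu,\qquad Bu+\dot\lambda_0w=0 .$$

The solutions therefore form a line, on which $\dot\lambda_0$ is a coordinate. Take $\dot\lambda_0=1$, so that $u=-B^{-1}w$. Differentiating $g=0$ twice along the curve gives

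$$\ddot t=-\dot x^\top H\dot x=-u^\top Bu=-\delta\ne0 .$$

At $\bar z$, the space $\ker D_xF$ consists of the vectors $Wy$ with $w^\top y=0$, that is, with $u^\top By=0$. Since $u^\top Bu=\delta\ne0$, these vectors $y$ form a $B$-orthogonal complement of $u$. Therefore

$$B\ \text{ is congruent to }\ \operatorname{diag}(\delta,Q(0)).\tag{8}$$

It follows that $Q(0)$ is nonsingular. Its number $\gamma'$ of positive eigenvalues is $\gamma-1$ if $\delta>0$, and $\gamma$ if $\delta<0$. Since $\lambda_0(s)=s+o(s)$, formula (6) shows that the points with $s\neq 0$ are of Type 1. Their index is $\gamma'$ for $s<0$, and $n-m-\gamma'$ for $s>0$.

Theorems 2.2 and 2.3 are proved. $\square$

We turn to genericity. Whether $z$ is a g.c. point, and of which type, depends only on $jF(z)$. We therefore apply these terms to jets, and regard $F_0$, $E$, $D_x^2f_0$, etc., as blocks of coordinates on $\mathbb R^N$. Let $\Gamma\subset\mathbb R^N$ be the set of g.c. jets that are of none of the three types, including those with $\dim\operatorname{Coker}>1$. Then $F\in\mathcal F$ exactly when $jF$ avoids $\Gamma$.

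**Lemma 3.1.** The set $\Gamma$ is closed.

**Proof.** The g.c. jets form a closed set. So let $j$ be of one of the three types, and let $j'$ be a g.c. jet sufficiently near $j$. We must show that $j'\notin\Gamma$.

The matrix $D_xF$ has rank $m$ at both jets. By (F1), we may choose $\lambda$ and a basis $V$ of $\ker D_xF$ at $j'$ close to those at $j$. The matrices $Q=V^\top HV$ are then close as well. If $\lambda_0\det Q\ne0$ at $j'$, then $j'$ is of Type 1. Otherwise one factor vanishes at $j'$. That factor also vanishes at $j$, since a factor that is nonzero at $j$ stays nonzero nearby.

If the factor is $\lambda_0$, then $j$ is of Type 3, and $E$ has rank $m-1$ at both jets. By (F1), the data $W,B,w$ at $j'$ can be chosen close to those at $j$. Hence $j'$ is of Type 3.

If the factor is $\det Q$, then $j$ is of Type 2, because (8) excludes Type 3. So $\lambda_0\ne0$ and $\dim\ker Q=1$ at both jets. By (F1), the data $v,\eta,\beta$ at $j'$ can be chosen close to those at $j$. Hence $j'$ is of Type 2. $\square$

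**Lemma 3.2.** There are finitely many polynomial maps $\psi:\mathbb R^{N-n-1}\to\mathbb R^N$ whose images cover $\Gamma$, and for each of which $\psi^{-1}(\Gamma)$ is a null set.

**Proof.** At a jet in $\Gamma$, either $\operatorname{rank}E<m$, or $\operatorname{rank}E=m$ and $A$ is singular. We parametrize each possibility. The sets $\psi^{-1}(\Gamma)$ are closed by Lemma 3.1, so Fubini's theorem allows us to choose the parameters in two stages.

(a) If $\operatorname{rank}E<m$, there are $k\in\{1,\dots,m\}$ and $\lambda$, with $\lambda_0=0$ and $\lambda_k=1$, such that

$$F_0=0,\qquad\lambda^\top D_xF=0 .$$

For fixed $k$, read these equations as formulas for the $m+n$ coordinates $F_0$ and $D_xf_k$. They express the jet as a polynomial map $\psi$ of the other coordinates and the free components of $\lambda$. The number of parameters is

$$(N-m-n)+(m-1)=N-n-1 .$$

First choose $\lambda$ and the $m$ rows $D_xf_i$, $i\ne k$. For almost every choice, these rows are independent. Then $\operatorname{Coker}=\mathbb R\lambda$, and $D_xf_0$ is outside the row space of $E$. Fix $W$; this also fixes $w$, and $w\ne0$.

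Now $\det B\cdot w^\top(\operatorname{adj}B)w$ is a polynomial in the remaining parameters. It is not identically zero: the free coordinates $D_tf_k$ and $D_x^2f_k$ can be chosen so that $D_t\mathcal L=1$ and $H=I$, which makes $B$ positive definite. Wherever this polynomial is nonzero, the jet is of Type 3. By (F2), $\psi^{-1}(\Gamma)$ is null.

(b) If $\operatorname{rank}E=m$ and $A$ is singular, then, as in (2), there are $k\in\{1,\dots,n\}$ and $\lambda,\eta,v$, with $\lambda_0=1$ and $v_k=1$, such that

$$F_0=0,\qquad Ev=0,\qquad\lambda^\top D_xF=0,\qquad Hv+E^\top\eta=0 .$$

For fixed $k$, read these equations, in order, as formulas for $F_0$, the $k$th column of $E$, the row $D_xf_0$, and the $k$th column of the symmetric matrix $D_x^2f_0$. In that last column, the diagonal entry is computed after the others. This determines $2m+2n$ coordinates, and expresses the jet as a polynomial map $\psi$ of the other coordinates and the free components of $\lambda,\eta,v$. The number of parameters is

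$$(N-2m-2n)+m+m+(n-1)=N-n-1 .$$

First choose $\lambda,\eta,v$ and the $n-1$ free columns of $E$. Since $m\le n-1$, almost every choice gives $\operatorname{rank}E=m$, and hence $\operatorname{Coker}=\mathbb R\lambda$. Fix a basis $V=(v,V')$ of $\ker E$ in which the $k$th row of $V'$ is zero. Since $V^\top Hv=-V^\top E^\top\eta=0$, we have

$$A=\operatorname{diag}(0,C),\qquad C=V'^\top HV' .$$

Now $\det C$ and the expressions $\beta_1,\beta_2$ in (3) are polynomials in the remaining parameters, and none is identically zero. Indeed, $C$ involves only the entries of $H$ outside row and column $k$. These can be made equal to the corresponding entries of $I$, and then $C$ is positive definite. Moreover, $\beta_1$ contains the free coordinate $\partial^3f_0/\partial x_k^3$, and $\beta_2$ contains the free coordinate $\partial^2f_0/\partial t\,\partial x_k$, each with coefficient one. Wherever all three polynomials are nonzero, the jet is of Type 2. By (F2), $\psi^{-1}(\Gamma)$ is null. $\square$

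**Proof of Theorem 2.1.** For a closed set $X\subset\mathbb R^{n+1}$, let $\mathcal F_X$ consist of the maps $F$ with $jF(X)\cap\Gamma=\emptyset$. Since $X\times\Gamma$ is closed, $\mathcal F_X$ is an open set of the form (1). In particular, $\mathcal F$ is open.

Let $\mathcal P$ be the $N$-dimensional space of polynomial maps $\mathbb R^{n+1}\to\mathbb R^{m+1}$ of degree at most three. Let $T(z,j)\in\mathcal P$ be the unique element whose jet at $z$ is $j$. By Taylor's formula, $T$ is polynomial in $(z,j)$. Given $F$ of class $C^\infty$, associate with each $\psi$ of Lemma 3.2 the smooth map

$$\Psi:\mathbb R^{n+1}\times\mathbb R^{N-n-1}\to\mathcal P,\qquad\Psi(z,y)=T\bigl(z,\psi(y)-jF(z)\bigr).$$

Its source and target both have dimension $N$.

Suppose that $p\in\mathcal P$ and $F+p\notin\mathcal F$. Then $j(F+p)(z)=\psi(y)\in\Gamma$ for some $z,\psi,y$, and so $p=\Psi(z,y)$. Thus $p$ belongs to one of the finitely many sets

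$$\Psi\bigl(\mathbb R^{n+1}\times\psi^{-1}(\Gamma)\bigr).$$

These are null by Lemma 3.2 and (F2). Hence $F+p\in\mathcal F$ for almost every $p\in\mathcal P$.

Let $X$ be a closed ball, and let $\chi$ be a smooth function of compact support that equals one near $X$. Then $F+\chi p\in\mathcal F_X$ for almost every $p$, and $F+\chi p\to F$ in $C^3_S$ as $p\to0$. Since smooth maps are dense, $\mathcal F_X$ is dense. Finally, $\mathcal F$ is the intersection of the open dense sets $\mathcal F_X$ over the balls of radius $1,2,\dots$ about the origin. It is therefore dense by (F3). $\square$

## 4. Final Remarks

The theorems belong to Ref. 1, and only the proof is at issue here. It saves work in three places.

First, system (4) remains regular when $\lambda_0$ passes through zero. All three types are therefore handled without straightening the constraints, and the numbers $\beta_1,\beta_2,\delta$ arise directly as derivatives. The calculation that transports them back from local coordinates disappears.

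Second, both index rules come from the factorization $A=\lambda_0Q$. At Type 2, one eigenvalue of $Q$ changes sign. At Type 3, the scalar $\lambda_0$ does.

Third, the different ways in which regularity can fail are never separated. A larger cokernel, a larger kernel of $A$, a singular $B$, and the vanishing of $\beta_1$, $\beta_2$, or $\delta$ all fall into the null sets of Lemma 3.2. No set of jets has to be shown to be a manifold, and no transversality condition has to be translated into the conditions defining the types. The feasible sets need no preliminary genericity theorem.

The closest precedents for the local part are Refs. 4 and 5, where the Fritz John system is studied by bifurcation methods. Finding $\ddot t$ by pairing the equations with a left null vector is the classical turning-point calculation. Adjoining a null vector to the unknowns, as in Lemma 3.2, is familiar from the numerical computation of turning points (Ref. 8). Replacing Sard's theorem by a dimension count is also a known device; see Refs. 6 and 9. The contribution of this paper is the particular parametrization in Lemma 3.2 and its combination with the direct local computation.

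We have not treated inequality constraints, for which see Ref. 2. Nor have we tried to make the perturbation space small; linear-quadratic perturbations are studied in Ref. 10. Allowing all cubic polynomials is what makes the map $\Psi$ explicit.
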